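# A Short Proof of $\mathcal O(\ln(1/\epsilon))$ Convergence of Iterated Smoothing in Two-Person Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gilpin, Peña, and Sandholm showed that a restarted form of Nesterov's smoothing method solves

$$\min_{x\in Q_1}\max_{y\in Q_2}x^{\mathrm T}Ay=\max_{y\in Q_2}\min_{x\in Q_1}x^{\mathrm T}Ay$$

to accuracy $\epsilon$ within $\mathcal O\big(\frac{\|A\|}{\delta(A)}\ln(1/\epsilon)\big)$ first-order iterations, where the condition measure $\delta(A)$ is always positive. We give a short, self-contained proof, with the same algorithm, condition measure, and constants. For matrix games it uses only compactness and elementary inequalities for quadratics. It needs no smoothness theorem for max-functions, and none of Hoffman's bound, Farkas' lemma, or the Minkowski–Weyl theorem. The argument also covers sequential games.

## 1 Introduction

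Large zero-sum games are usually solved by first-order methods, whose iterations are cheap in both time and memory. Nesterov's smoothing technique [10] reaches an $\epsilon$-equilibrium in $\mathcal O(1/\epsilon)$ such iterations. Gilpin, Peña, and Sandholm [5, Theorem 2] proved that restarting it with geometrically decreasing targets lowers the count to $\mathcal O\big(\frac{\|A\|}{\delta(A)}\ln(1/\epsilon)\big)$.

Their proof imports three results. The first is that the smoothed duality gap has a Lipschitz gradient [10, Theorem 1]. The second is the convergence rate of the optimal gradient method for such functions [10, Theorem 2]. The third is the Minkowski–Weyl theorem, from which they deduce $\delta(A)>0$ by a computation with convex combinations.

Later analyses also combine a sublinear rate with an error bound. They include work on general sharp problems [11], linear programs [2], and quantum games [12]. Error bounds for polyhedral games are studied further in [8, 14]. The shortest route to the theorem that we know from this literature keeps the first two imports and replaces the third by Hoffman's bound [6]. That bound, however, contains the assertion $\delta(A)>0$, and its usual proofs rest on Farkas' lemma or duality.

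In this paper we prove the theorem without these imports. There are two simplifications.

The first concerns $\delta(A)>0$. If it failed, a limiting direction would allow us to move a nearest equilibrium still nearer. Nearest points and active constraints go back to Hoffman [6] and Agmon [1], who express the displacement from the nearest point as a nonnegative combination of active normals. We need no such representation. The closest earlier argument we know is that of Mordukhovich, Peña, and Roshchina [8, Lemma 3.2 and Proposition 3.3], who show that the extremal ratio defining $\delta(A)$ is attained. They take limits of unit directions at a fixed equilibrium, and then compare equilibria through normal cones, tangent cones, and subdifferentials. For positivity, one subsequence is enough.

The second is that we do not establish smoothness. Ordinarily one proves differentiability, bounds the Lipschitz constant of the gradient, and integrates to obtain a quadratic upper bound. We obtain that bound directly by completing a square. The observation that fast gradient methods need only such upper and lower models, and that max-functions supply them, appears in Devolder, Glineur, and Nesterov [3].

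The two remaining steps are known, and we prove them in full. One is Nesterov's induction [10], in a compact form close to Tseng's [13]. The other is the restart count of [5], whose principle goes back to Nemirovskii and Nesterov [9].

## 2 First-Order Methods for Matrix Games

Let $A\in\mathbb R^{m\times n}$, and let $Z=\Delta_m\times\Delta_n$ be the set of pairs $z=(x,y)$ of mixed strategies. Vector norms are Euclidean, and matrix norms are the induced ones. The duality gap is

$$F(z):=\max_{s\in Z}z^{\mathrm T}Ms,\qquad M:=\begin{bmatrix}0&A\\-A^{\mathrm T}&0\end{bmatrix}.$$

Here $\|M\|=\|A\|$, and $F\ge0$ on $Z$ because $z^{\mathrm T}Mz=0$. Let $\mathsf{Opt}:=\{z\in Z:F(z)=0\}$ be the set of equilibria, and let $\mathsf{dist}(z)$ be the distance from $z$ to it. This set is compact, and it is nonempty by the minimax theorem (which is also recovered at the end of Section 2.1). We exclude the trivial case $\mathsf{Opt}=Z$. In particular $A\neq0$ and $Z$ is not a single point.

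We need one fact about quadratics. Suppose $q(z)$ is $a\|z\|^2$ plus an affine function, and $w$ minimizes $q$ over $Z$. Then

$$q(z)\ge q(w)+a\|z-w\|^2\quad\text{for all }z\in Z.\tag{1}$$

Indeed, the two sides differ by $\nabla q(w)^{\mathrm T}(z-w)$, which is nonnegative because $w$ is a minimizer and $Z$ is convex.

### 2.1 The Smoothing Scheme

Fix any $c\in Z$ and put $D:=\max_{s\in Z}\frac12\|s-c\|^2$. Given a target $\epsilon>0$, let

$$\mu:=\frac{\epsilon}{2D},\qquad L:=\frac{\|A\|^2}{\mu},\qquad \varphi(z,s):=z^{\mathrm T}Ms-\frac\mu2\|s-c\|^2,\qquad F_\mu(z):=\max_{s\in Z}\varphi(z,s).$$

Then $F-\epsilon/2\le F_\mu\le F$.

**smoothing**$(A,z_0,\epsilon)$

1. Set $w_0=z_0$.
2. For $k=0,1,\ldots$
   - (a) $p_k=\frac{2}{k+2}w_k+\frac{k}{k+2}z_k$ and $s_k=\operatorname{argmax}_{s\in Z}\varphi(p_k,s)$.
   - (b) $z_{k+1}=\operatorname{argmin}_{z\in Z}\big\{\varphi(z,s_k)+\frac L2\|z-p_k\|^2\big\}$.
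   - (c) If $F(z_{k+1})<\epsilon$, return $z_{k+1}$.
   - (d) $w_{k+1}=\operatorname{argmin}_{z\in Z}\Psi_{k+1}(z)$.

Here

$$\Psi_k(z):=L\|z-z_0\|^2+\sum_{i=0}^{k-1}(i+1)\,\varphi(z,s_i).$$

**Proposition 1** *If Algorithm* **smoothing** *enters the iteration with index $k\ge1$, then*

$$k<\frac{2\sqrt2\cdot\|A\|\cdot\sqrt D\cdot\mathsf{dist}(z_0)}{\epsilon}.$$

PROOF. Apply (1) to $-\varphi(p_k,\cdot)$. For all $z\in\mathbb R^{m+n}$ and $s\in Z$ this gives

$$\begin{aligned}\varphi(z,s)-\varphi(z,s_k)&=(z-p_k)^{\mathrm T}M(s-s_k)+\varphi(p_k,s)-\varphi(p_k,s_k)\\&\le\|A\|\,\|z-p_k\|\,\|s-s_k\|-\tfrac\mu2\|s-s_k\|^2\;\le\;\tfrac L2\|z-p_k\|^2.\end{aligned}$$

Hence

$$\varphi(z,s_k)\le F_\mu(z)\le\varphi(z,s_k)+\tfrac L2\|z-p_k\|^2.\tag{2}$$

Let $T_k:=k(k+1)/2$. We show by induction that

$$T_kF_\mu(z_k)\le\Psi_k(w_k)=\min_Z\Psi_k.\tag{3}$$

Both sides vanish for $k=0$. For the inductive step, take $\hat z:=\frac2{k+2}w_{k+1}+\frac k{k+2}z_k\in Z$, so that $\hat z-p_k=\frac2{k+2}(w_{k+1}-w_k)$. Then

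$$\begin{aligned}
T_{k+1}F_\mu(z_{k+1})&\le T_{k+1}\big(\varphi(\hat z,s_k)+\tfrac L2\|\hat z-p_k\|^2\big)&&\text{by (2) and (b)}\\
&=T_k\varphi(z_k,s_k)+\tfrac{k+1}{k+2}L\|w_{k+1}-w_k\|^2+(k+1)\varphi(w_{k+1},s_k)&&\text{as $\varphi(\cdot,s_k)$ is affine}\\
&\le\Psi_k(w_k)+L\|w_{k+1}-w_k\|^2+(k+1)\varphi(w_{k+1},s_k)&&\text{by (2) and (3)}\\
&\le\Psi_{k+1}(w_{k+1})&&\text{by (1).}
\end{aligned}$$

Now let $z^*$ be an equilibrium nearest to $z_0$. Since $\varphi(z^*,s_i)\le F(z^*)=0$, we have $\Psi_k(z^*)\le L\,\mathsf{dist}(z_0)^2$. If iteration $k\ge1$ is entered, then $z_k$ failed test (c), so $F_\mu(z_k)\ge\epsilon/2$. Thus (3) yields

$$k^2<2T_k\le\frac{4L\,\mathsf{dist}(z_0)^2}{\epsilon}=\frac{8\|A\|^2D\,\mathsf{dist}(z_0)^2}{\epsilon^2}.\qquad\square$$

In [5], following [7], Steps (b) and (d) are written with $\nabla F_\mu(p_k)^{\mathrm T}(z-p_k)$ in place of $\varphi(z,s_k)$. By (2), $\nabla F_\mu(p_k)=Ms_k$. The two expressions therefore differ by a constant, and the iterates are identical.

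The proof of (3) did not use the existence of an equilibrium, and in fact implies it by the familiar averaging argument [4, 10]. At $\bar s:=T_k^{-1}\sum_{i<k}(i+1)s_i$, the sum in $\Psi_k$ is at most $T_k\,\bar s^{\mathrm T}M\bar s=0$. So $F(z_k)\le\epsilon/2+L\operatorname{diam}(Z)^2/T_k$. Hence the algorithm stops for every $\epsilon>0$, and $\min_ZF=0$.

### 2.2 The Iterated Smoothing Scheme

Let $\gamma>1$ and $z^0\in Z\setminus\mathsf{Opt}$. Superscripts index the outer iterates.

**iterated**$(A,z^0,\gamma,\epsilon)$

1. Set $\epsilon_0=F(z^0)$.
2. For $i=0,1,\ldots$
   - $\epsilon_{i+1}=\epsilon_i/\gamma$.
   - $z^{i+1}=$ **smoothing**$(A,z^i,\epsilon_{i+1})$.
   - If $F(z^{i+1})<\epsilon$, stop.

Its complexity is governed by the condition measure

$$\delta(A):=\inf_{z\in Z\setminus\mathsf{Opt}}\frac{F(z)}{\mathsf{dist}(z)},$$

the largest $\delta$ for which $\delta\cdot\mathsf{dist}\le F$ on $Z$. Mixed strategies have norm at most one, so $F\le2\|A\|$ on $Z$, and only targets $\epsilon<2\|A\|$ are of interest.

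**Theorem 2** (Gilpin, Peña, and Sandholm [5]) *We have $\delta(A)>0$. For $0<\epsilon<2\|A\|$, put*

$$K:=\frac{2\sqrt2\cdot\gamma\cdot\|A\|\cdot\sqrt D}{\delta(A)},\qquad N:=\frac{\ln(2\|A\|/\epsilon)}{\ln\gamma}.$$

*Throughout Algorithm* **iterated**, *the inner and outer loop indices satisfy $k<K$ and $i<N$. Hence there are at most $\lceil N\rceil$ calls to* **smoothing**, *each takes at most $\lceil K\rceil$ first-order iterations, and the total is at most $\lceil K\rceil\lceil N\rceil$.*

The proof is given in Section 2.4. The statement in [5] displays $K$, $N$, and $KN$ and leaves the rounding implicit. Its inner bound comes from an estimate that is rounded up [5, Proposition 1]. The outer bound must also be rounded, since one call is made even when $N<1$.

### 2.3 Positivity of the Condition Measure

**Lemma 3** $\delta(A)>0$.

PROOF. Describe $Z$ by finitely many affine inequalities $h\le0$. Let $H$ consist of these functions $h$ together with the functions $z\mapsto z^{\mathrm T}Ms$, where $s$ ranges over pairs of pure strategies. The maximum of the latter functions is $F$. So $H$ is finite, and

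$$\mathsf{Opt}=\{z:h(z)\le0\text{ for all }h\in H\},\qquad h\le F\text{ on }Z\text{ for all }h\in H.$$

Suppose that $F(z_j)/r_j\to0$ for some points $z_j\in Z$ with $r_j:=\mathsf{dist}(z_j)>0$. Write $z_j=z_j^*+r_jd_j$, where $z_j^*\in\mathsf{Opt}$ and $\|d_j\|=1$. Pass to a subsequence along which $d_j\to d$ and the set $I=\{h\in H:h(z_j^*)=0\}$ does not depend on $j$. For $h\in I$,

$$\nabla h^{\mathrm T}d=\lim_j\nabla h^{\mathrm T}d_j=\lim_j\frac{h(z_j)}{r_j}\le\lim_j\frac{F(z_j)}{r_j}=0.$$

Since $d_j^{\mathrm T}d\to1$, we can fix $j$ with $d_j^{\mathrm T}d>0$. The functions in $I$ do not increase in direction $d$, and the other functions in $H$ are negative at $z_j^*$. Hence $z_j^*+td\in\mathsf{Opt}$ for all small $t>0$. But for small $t>0$,

$$\|z_j-(z_j^*+td)\|^2=r_j^2-2t\,r_j\,d_j^{\mathrm T}d+t^2<r_j^2,$$

which contradicts $r_j=\mathsf{dist}(z_j)$. $\square$

### 2.4 Proof of Theorem 2

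By Lemma 3, $\delta(A)>0$. Both $K$ and $N$ are positive, so only indices $k,i\ge1$ need to be bounded.

Each call starts from a point with $F(z^i)\le\epsilon_i$, and therefore $\mathsf{dist}(z^i)\le\gamma\epsilon_{i+1}/\delta(A)$. Proposition 1, with target $\epsilon_{i+1}$, gives $k<K$.

If outer iteration $i\ge1$ is entered, then $\epsilon\le F(z^i)<\epsilon_i\le2\|A\|/\gamma^i$. This gives $i<N$. $\square$

## 3 Extension to Sequential Games

In the sequence form of a game with perfect recall, the simplices are replaced by polytopes $Q_1,Q_2$ of realization plans [5, Section 3]. We define $F$, $D$, $\delta(A)$, and both algorithms as before, with $Z=Q_1\times Q_2$. Realization plans can have norm greater than one, so the estimate $2\|A\|$ for the initial gap has to be adjusted.

**Theorem 4** *Let $Q_1,Q_2$ be any nonempty polytopes, and let $B\ge F(z^0)>0$. Then Theorem 2 holds for $0<\epsilon<B$, with the same $K$ and with $N=\ln(B/\epsilon)/\ln\gamma$.*

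PROOF. Section 2.1 uses only that $Z$ is compact and convex. Lemma 3 also uses that $Z$ is given by finitely many inequalities, and that $F$ is a maximum over finitely many $s$. Both hold for a polytope, with its vertices in the role of pure strategy pairs. In Section 2.4, replace $2\|A\|$ by $B$. $\square$

One may always take $B=2\|A\|\cdot\max_{x\in Q_1}\|x\|\cdot\max_{y\in Q_2}\|y\|$.

## 4 Conclusions

The logarithmic complexity of iterated smoothing follows from two short arguments. Inequality (1), applied once to the smoothed best response and once to the accumulated model, bounds the length of a call by the distance to equilibrium. A nearest-point argument bounds that distance by the duality gap. Polyhedrality is used only in the second argument, and only through the finiteness of the family $H$.
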